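# ON THE DIAMETER OF THE CUT POLYTOPE OF A HIGHLY CONNECTED GRAPH

Claude

*Autonomous unpublished manuscript*

The diameter of the cut polytope $P_C(G)$ of a connected graph $G$ is the least $m$ such that every cut is a symmetric difference of at most $m$ bonds. We study its dependence on node connectivity. For every sufficiently large fixed $k$, a simple $k$-connected graph with $n$ nodes has a cut polytope of diameter $O(n^{\varepsilon})$, where $\varepsilon=2^{-ck}$ and $c>0$ is an absolute constant. Infinitely many such graphs have a cut polytope of diameter at least $(n/3)^{8^{-k}}$, so the best exponent is $2^{-\Theta(k)}$. The upper bound comes from a theorem on rooted minors: for any node set $T$, these graphs have a $K_{2,t}$ minor with $t=\Omega(n^{-\varepsilon}|T|)$ in which each of the $t$ branch sets on one side meets $T$.

*Key words:* Cut polytope, diameter of polyhedra, bonds, connectivity, rooted minors.

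## 1. Introduction and notation

Let $G=(V,E)$ be a finite, simple, connected graph with $n$ nodes. For $U\subseteq V$, the *cut* $\delta(U)$ consists of the edges between $U$ and $V\setminus U$. It is a *bond* if both sets are nonempty and induce connected subgraphs. The *cut polytope* $P_C(G)$ has the incidence vectors of the cuts as its extreme points.

Barahona and Mahjoub [2] proved that two extreme points are adjacent exactly when the symmetric difference of the two cuts is a bond. So the diameter $d(G)$ of $P_C(G)$ is the least $m$ such that every cut is a sum modulo 2 of at most $m$ bonds. They deduced that $d(K_n)=1$ and that $P_C(G)$ has the Hirsch property. Neto [10] showed that $d(G)\le n-1$, with equality for trees. Nikolaev [11] treated cacti, almost trees and complete multipartite graphs.

These examples suggest a question: how small does high connectivity force the diameter to be? If the connectivity exceeds a large multiple of $\log n$, the sampling theorem of [4] shows that more than half of all cuts are bonds, and hence $d(G)\le2$. For constant connectivity we know of no earlier sublinear bound.

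We shall prove that there are absolute constants $c>0$ and $k_0$ such that, for $k\ge k_0$, every $k$-connected graph satisfies

$$d(G)\le M_k\,n^{2^{-ck}}, \tag{1.1}$$

where $M_k$ depends only on $k$. We shall also show that the exponent cannot be smaller than $2^{-3k}$, and that 4-connected graphs can have linear diameter.

Large bonds do not suffice for (1.1), as the wheels show. We need bonds in which many nodes of a prescribed set can change sides independently, and we obtain them from rooted $K_{2,t}$ minors. A connection between bonds and such minors also appears in [1]. Böhme, Kawarabayashi, Maharry and Mohar [3] proved that connectivity linear in $q$ forces a $K_{q,t}$ minor in all sufficiently large graphs. For $q=2$ and large constant connectivity, our bound on $t$ is almost linear and the roots can be prescribed.

Section 2 gives contractions that preserve connectivity, and Section 3 treats well connected families of cliques. Section 4 constructs the rooted minors. Sections 5 and 6 contain the polyhedral results.

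A node set is *connected* if it is nonempty and induces a connected subgraph. Two disjoint sets are *adjacent* if an edge joins them. A set $Z$ is *$a$-inseparable* if, after any fewer than $a$ nodes are deleted, the remaining nodes of $Z$ lie in one component.

A *model* of a graph $J$ in $G$ assigns disjoint connected *branch sets* to the nodes of $J$, with adjacent nodes receiving adjacent sets. For $T\subseteq V$, let $\tau(G,T)$ be the largest $t$ for which there are disjoint connected sets $A,B,R_1,\dots,R_t$ such that each $R_i$ meets $T$ and is adjacent to both $A$ and $B$. We write $\log$ for the logarithm to base 2.

Besides Menger's theorem, we use the following results.

**(1.2)** A nonempty graph with $m$ nodes and at least $2Km$ edges has a $K$-connected subgraph [8]. A $K$-connected graph with $m$ nodes has a $K$-connected spanning subgraph with at most $Km$ edges [9].

**(1.3)** Suppose that the terminals of a graph are pairwise nonadjacent, and that no set of fewer than $a$ nonterminals separates two of them. Then any edge between nonterminals can be deleted or can be contracted without destroying this property [7]; see also [5].

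**(1.4)** In a $10r$-connected graph, any $r$ disjoint pairs of nodes can be joined by disjoint paths [16]. Consequently, if $H$ is $11r$-connected and $|P|\le r$, any $r$ or fewer pairs of nodes of $P$ can be joined by paths whose interiors avoid $P$ and each other. To see this, replace the ends by distinct neighbors in $H\setminus P$.

**(1.5)** For all positive integers $h,\ell$, a graph with $m$ nodes has a model of $K_h$ with branch sets of radius $O(\ell\log m)$, or a set of $O(m/\ell+\ell h^2\log m)$ nodes whose deletion leaves components of order at most $2m/3$ [12].

## 2. Contractions that preserve connectivity

Fix a positive integer $a$. Following [14], a *haven* $\beta$ assigns to every set $C$ of at most $2a$ nodes a component $\beta(C)$ of $G\setminus C$, with $\beta(C')\subseteq\beta(C)$ whenever $C\subseteq C'$. Two havens are *equivalent* if they agree on all sets of at most $a$ nodes. A family of havens is *coherent* if its members agree on all sets of fewer than $a$ nodes.

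Given a family of havens, a node is *critical* if it lies in a set of $a$ nodes on which two members differ. A connected set $R$ is *anchored* if, for every set $C$ of at most $2a$ nodes disjoint from $R$, some member $\beta$ satisfies $R\subseteq\beta(C)$.

The first lemma uses the standard uncrossing technique.

**Lemma 2.1.** *For a coherent family with at most $s$ equivalence classes, some set $X$ of at most $4as$ nodes meets every anchored set that contains a critical node.*

**Proof.** Fix a member $\beta_0$. Consider partitions $(I,C,O)$ of $V$ with $|C|\le 2a$, no edge between $I$ and $O$, and $\beta_0(C)\subseteq O$. The *trace* of such a partition is $\{\beta:\beta(C)\subseteq I\}$. A nonempty trace forces $|C|\ge a$. Call the partition *tight* if its trace is nonempty and $|C|=a$. Every critical node lies in the middle part of a tight partition.

Take two tight partitions with intersecting traces $S,S'$. Form the partition with outer parts $I\cap I'$, $O\cup O'$ and the one with outer parts $I\cup I'$, $O\cap O'$. Their middle parts have union $C\cup C'$ and total size $2a$. By considering $\beta(C\cup C')$, we see that their traces are $S\cap S'$ and $S\cup S'$. Hence both are tight.

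In particular, among the tight partitions with a given trace $S$ there is one, $(I^-,C^-,O^-)$, whose first part is contained in all the other first parts. There is also one, $(I^+,C^+,O^+)$, whose last part is contained in all the other last parts. Let $\mathcal L$ be a maximal laminar family of traces of tight partitions. Traces are unions of equivalence classes, so $|\mathcal L|\le2s$. Let $X$ be the union of the sets $C^-\cup C^+$ over $S\in\mathcal L$.

Let $z$ be critical. Choose a tight partition with $z$ in its middle part whose trace $S$ crosses as few members of $\mathcal L$ as possible. Here two sets cross if they intersect and neither contains the other. If $S$ crossed $S'\in\mathcal L$, both $S\cap S'$ and $S\cup S'$ would cross fewer members, and one of the two partitions above would have $z$ in its middle part. Thus $S\in\mathcal L$.

We have $z\notin I^-\cup O^+$. So a connected set $R$ that contains $z$ and avoids $X$ lies in $O^-\cap I^+$. A haven with $R\subseteq\beta(C^-\cup C^+)$ would then be both outside $S$ and in $S$. Hence $R$ is not anchored. □

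If $J$ has a model in $G$, each haven $\beta$ of $J$ *induces* a haven of $G$. Given $C$, let $\bar C$ be the set of nodes of $J$ whose branch sets meet $C$, and take the component of $G\setminus C$ containing the branch sets of $\beta(\bar C)$. Equivalent havens induce equivalent havens. If $G$ is $a$-connected, every induced family is coherent.

**Lemma 2.2.** *Let $J$ have a model in $G$. Take a family of havens of $J$, with at most $s$ classes, that induces a coherent family in $G$. Let $\mathcal R$ be a family of disjoint connected sets outside the model, each adjacent to the branch sets of more than $2a$ anchored nodes of $J$.*

*By contracting edges inside branch sets and members of $\mathcal R$, and deleting members of $\mathcal R$, we can obtain a minor $G'$ with the following properties. Call an anchored node of $J$* shrunk *if its branch set in $G'$ is a single node.*

(a) *The shrunk nodes form an $a$-inseparable set in $G'$.*

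(b) *The anchored nodes that are not shrunk and the undeleted members of $\mathcal R$ number at most $4as$ in total.*

**Proof.** Perform these operations for as long as the induced family can be kept coherent. The branch sets of anchored nodes are anchored in $G'$, which gives (a). The undeleted members of $\mathcal R$ are also anchored, since a set of at most $2a$ nodes misses one of their anchored neighboring branch sets.

Suppose that one of these sets contains an edge $uv$. After contracting $uv$, two havens would differ on a set of fewer than $a$ nodes, which must contain the new node. Replacing that node by $u$ and $v$ shows that $u$ is critical in $G'$. Similarly, if an undeleted member is a single node, that node is critical. So every set counted in (b) contains a critical node. These sets are disjoint, and Lemma 2.1 applies. □

**Lemma 2.3.** *Let $H_1,\dots,H_s$, $s\ge2$, be disjoint $a$-connected subgraphs of $G$ whose union is $a$-inseparable. There are sets $P_i\subseteq V(H_i)$, with $|P_i|\ge a$ and $\sum|P_i|\le4as$, such that the following holds for every index set $I$.*

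*Form $G_I$ by deleting $V(H_i)\setminus P_i$ and making $P_i$ a clique, for each $i\in I$. Then the union of the sets $P_i$, $i\in I$, and $V(H_i)$, $i\notin I$, is $a$-inseparable in $G_I$.*

**Proof.** For each $i$, add a clique of $2a+1$ new nodes, all adjacent to every node of $H_i$. Let $J$ be the union of the new cliques, each with the haven that points to it. Apply Lemma 2.2, with the single nodes of the $H_i$ as the members of $\mathcal R$. Let $P_i$ be the set of undeleted nodes of $H_i$. It separates the $i$th new clique from the others, so $|P_i|\ge a$.

Let $C$ be a set of fewer than $a$ nodes of $G_I$. Any two new cliques are joined by a path in $G'\setminus C$. A passage through the $i$th new clique can be replaced by an edge of $P_i$ if $i\in I$, and by a path of $H_i\setminus C$ otherwise. □

We call the nodes of $P_i$ the *ports* of $H_i$.

## 3. Families of cliques

From now on $a$ exceeds a suitable absolute constant. Set

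$$r=\lfloor a/400\rfloor,\qquad \eta=(26/27)^r,\qquad \gamma=56\eta .$$

Cheriyan and Salavatipour [6] pack Steiner trees by applying (1.3) and then coloring at random, which requires logarithmic connectivity. We apply (1.3) at logarithmically many levels and color suitably chosen paths.

**Theorem 3.1.** *Let $\mathcal Q$ be a family of $s\ge1$ cliques of $G$, each of order at least $a$, whose union is $a$-inseparable. There is a random pair of disjoint sets $A,B$, each connected or empty, such that for every $Q\in\mathcal Q$ and every node $y$,*

$$\Pr\,(Q\text{ meets both }A\text{ and }B,\ \text{and }y\notin A\cup B)\ge s^{-\gamma}/4 .$$

**Proof.** We construct families $\mathcal Q=\mathcal Q_0\supset\dots\supset\mathcal Q_h$ with $|\mathcal Q_h|=1$, and successively coarser partitions $\mathcal P_i$ of $V$ into connected sets. Let $\mathcal P_{-1}$ consist of singletons. Write $G/\mathcal P$ for the graph obtained by contracting all parts of $\mathcal P$.

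(i) *The partitions.* Suppose that $|\mathcal Q_i|\ge2$ and that the images of its members in $G/\mathcal P_{i-1}$ satisfy the hypothesis of the theorem. Add a terminal for each of these cliques, adjacent to all its nodes. Apply (1.3) until no edge joins two nonterminals. The contracted sets form a partition $\mathcal P_i$.

For every division of $\mathcal Q_i$ into two nonempty subfamilies, at least $a$ parts of $\mathcal P_i$ meet a clique from each. Hence every subfamily of $\mathcal Q_i$ satisfies the hypothesis in $G/\mathcal P_i$.

Call a path in a part $P\in\mathcal P_i$ *thin* if, for every $0\le j<i$ and $Q\in\mathcal Q$, it meets at most two of the parts of $\mathcal P_j$ that meet $Q$. Any two nodes $u,v\in P$ are joined by a thin path. Indeed, put $W_i=P$. For $j=i-1,\dots,-1$, choose a shortest path between the parts of $u$ and $v$ in $G[W_{j+1}]/\mathcal P_j$, and let $W_j$ be the union of its parts. A shortest path has at most two nodes in any clique, so the last path is thin.

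(ii) *The routes.* For each $P\in\mathcal P_i$ that meets at least two members of $\mathcal Q_i$, list those members in random order $Q_1,Q_2,\dots$, and choose $v_p\in Q_p\cap P$. Put $L_1=\{v_1\}$. For $p\ge2$, follow a thin path from $v_p$ to $v_1$ until it first meets an earlier $L_q$. Let $L_p$ be the portion before that node; it may be empty.

Call $Q_q$ the *partner* of $Q_p$ in $P$. The *route* of $(Q_p,P)$ is $L_p$, followed by the portion of $L_q$ from the meeting node back to $v_q$.

Mark each member of $\mathcal Q_i$ independently with probability $1/2$. Call $(Q,P)$ *active* if $Q$ is marked and has an unmarked partner in $P$. Fix $a$ parts that each meet $Q$ and another member. Given that $Q$ is marked, each of them gives an active pair with probability at least $1/4$. So at least $a/8$ of them do so with probability at least $1/7$.

We may therefore fix an outcome in which at least $|\mathcal Q_i|/14$ cliques have at least $a/8$ active pairs. These cliques and the routes of their active pairs receive *level* $i$. The other cliques, which include all partners in active pairs, form $\mathcal Q_{i+1}$. Thus $h\le14\ln s$. The last clique is the *root*, and has level $h$.

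(iii) *The cells.* We define disjoint connected sets called *cells*. First make $a$ single nodes of the root into cells of level $h$, owned by the root. Then process the levels $h-1,\dots,0$. Within a level, take the routes in nonincreasing order of the length of their second portion.

The cell of a route is its longest initial segment that avoids all previous cells, provided this segment is nonempty. It has the level of the route and is owned by the clique where the route starts. Every cell meets its owner, and every cell of a route lies in the union of two thin paths. If the segment is not the whole route, the cell containing the next node *blocks* the route.

Suppose a route of level $i$, with partner $Q_q$, is blocked at a node $w$ by a cell $D$ of level $i$. The first portion of a route meets no other route of its level. So $w\in L_q$, and the route of $D$ also has partner $Q_q$. The route of $D$ cannot in turn be blocked by a cell of level $i$. Such a cell would have entered $L_q$ at least as far from $v_q$ as $D$ did, and would therefore contain $w$.

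Each route of a clique $Q$ of level $i$ thus yields a *chain* of at most three cells. We take its own cell, if there is one, and follow blocking cells until we reach the partner or a cell of higher level. The chain has connected union, and it meets both $Q$ and a clique of higher level, its *destination*. This is the partner in the first case and the owner of the higher cell in the second. The levels of its cells lie between $i$ and the level of the destination.

The routes of $Q$ lie in distinct parts of $\mathcal P_i$, so their chains share no cell of level $i$. By thinness, a higher cell occurs in at most four of them. Hence $Q$ has at least $a/32$ disjoint chains. The root also has this many, if we regard its cells as chains with a formal destination of level $h+1$.

(iv) *The coloring.* Independently give each cell one of the colors amber, blue and blank, with equal probabilities. Let $A$ be the component of the amber nodes that meets the root, or the empty set if there is none. Define $B$ likewise from the blue nodes. Condition on the cell containing $y$, if there is one, being blank.

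Place an amber token and a blue token on $Q$. At each step take a token of lowest level. It selects $r$ disjoint chains of its clique that contain neither the cell of $y$ nor any cell already inspected. It inspects them in nondecreasing order of the level of their destinations. At the first chain entirely of its own color, it stops inspecting and moves to the destination. If it finds no such chain, the process fails.

The selection is always possible. Let the moving token have level $j$. Each previous step inspected at most $3r$ cells, none above the level it reached. All previous steps began at level at most $j$. So at most three of them reached level $j$ or higher: one of this token and two of the other. Thus at most $9r+1$ chains are excluded, and $a/32\ge10r+1$.

Each step fails with conditional probability at most $\eta$, and there are at most $2h+2$ steps. If both tokens reach level $h+1$, then $Q$ meets both $A$ and $B$, because consecutive chains of a token meet a common clique. The required probability is therefore at least

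$$\tfrac13(1-\eta)^{2h+2}\ge\tfrac13e^{-4\eta(h+1)}\ge\tfrac14s^{-56\eta}. \qquad\square$$

## 4. Construction of rooted minors

Set $b=100a$ and $K=400b$. We write $u\gtrsim v$ if $u\ge v/(M\log^M n)$ for a constant $M$ depending only on $a$. We treat two configurations, in Lemmas 4.1 and 4.3, and then show that one of them always occurs.

**Lemma 4.1.** *Let $G$ be $a$-connected, and let $Y\subseteq V$. Suppose that $G\setminus Y$ has $N\ge a^3|Y|$ disjoint connected sets, each meeting $T$ and having at least $4K$ neighbors in $Y$. Then $\tau(G,T)\gtrsim n^{-\gamma}N$.*

**Proof.** (i) *Deleting most of the sets.* Start with the edgeless graph $J$ on $Y$. While some unused set has two neighbors $y,y'\in Y$ that can be separated in $J$ by at most $2a$ other nodes, add that set to $J$ as a node adjacent to $y$ and $y'$.

A pair is used at most $2a+1$ times. The graph of used pairs has no $(2a+2)$-connected subgraph, since the last edge of such a subgraph would not have been added. By (1.2), at most $24a^2|Y|$ sets are used.

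Each unused set defines a haven of $J$, which points to the component containing its undeleted neighbors in $Y$. Let $Z$ consist of all neighbors in $Y$ of unused sets. For each $z\in Z$, choose the haven of one unused set adjacent to $z$. Then all nodes of $Z$ are anchored, and their branch sets are single nodes.

Apply Lemma 2.2 with the unused sets as $\mathcal R$. We obtain a minor $G'$ in which $Z$ is $a$-inseparable and from which at least $N/2$ of the sets have been deleted. Call these sets *free*.

(ii) *Forming blocks.* By a random choice, split $Z$ into $Z_1,Z_2$ so that at least $N/4$ free sets have more than $K$ neighbors in each part. Keep only these sets. A free set can *represent* an edge between any two of its neighbors.

Choose a maximal family of disjoint $K$-connected graphs, called *blocks*, subject to three conditions. Each has its nodes in $Z_1$ or in $Z_2$. Each has at most $K$ times as many edges as nodes. All their edges are represented by distinct free sets. This uses at most $K|Z|$ sets.

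Consider the remaining sets that have no neighbor in a block in $Z_1$. Take a maximal simple graph, on the nodes of $Z_1$ outside the blocks, whose edges are represented by distinct sets of this kind. It has no $K$-connected subgraph, by (1.2) and the maximality of the family, so it has at most $2K|Z_1|$ edges. Every set of this kind represents an edge, since otherwise its neighbors in $Z_1$ would contain a $K_{K+1}$. The same holds for $Z_2$.

Consequently at least $N/8$ free sets represent no block edge and have neighbors in two distinct blocks. Regard each as an edge of a multigraph $\Gamma$ on the blocks. Add the block edges to $G'$. The resulting graph $G''$ is a minor of $G$ whose model avoids the sets that form the edges of $\Gamma$.

(iii) *Choosing blocks with few ports.* Repeatedly delete a node of minimum degree from $\Gamma$, charging to it the edges deleted with it. A deletion belongs to *phase $j$* if the largest charge so far, including the present one, lies in $[2^j,2^{j+1})$. Let $E_j$ be the set of edges deleted in phase $j$. At the start of this phase all degrees are at least $2^j$, so the phase deletes at most $2|E_j|/2^j$ nodes.

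Choose $j$ with $|E_j|$ largest. Then $|E_j|\gtrsim N$, and the number $s$ of blocks in phases $j$ and later is at most $4|E_j|/2^j$. Apply Lemma 2.3 in $G''$ to these $s$ blocks. Let $I$ index those with at most $64a$ ports. The others number at most $s/16$, so they are charged with at most $2^{j+1}s/16\le|E_j|/2$ edges of $E_j$.

(iv) *Choosing the two sides.* For $i\in I$, partition $H_i\setminus P_i$ into three connected sets, each adjacent to every port. To do so, use (1.4) to join three nonports to all the ports, and then extend the three resulting sets within the connected graph $H_i\setminus P_i$. Label them $A_i,B_i,F_i$ in random order.

Apply Theorem 3.1 to the cliques $P_i$, $i\in I$, of $G''_I$. Add $A_i$ to $A$ whenever $A$ meets $P_i$, and do likewise for $B$. Now $A$ and $B$, if nonempty, are connected in $G''$.

If $P_i$ meets both, call $F_i$ and each single port outside $A\cup B$ a *piece*. Every piece is adjacent to both sides. Add each piece independently to a random side. Finally, add each component of the remaining nodes to a side adjacent to it, if there is one, choosing at random if there are two.

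Consider an edge of $E_j$ charged to $H_i$ with $i\in I$. Its free set has a neighbor $y$ in $H_i$ and a neighbor $x$ in another of the $s$ blocks. With probability at least $n^{-\gamma}/12$, the node $y$ lies in a piece. Suppose that it does.

Lemma 2.3, with index set $\{i\}$, gives a path in $G''$ from $x$ to a port of $H_i$ other than $y$, meeting $H_i$ only at its end. Let $z$ be its first node that had a side before the components were added. Then $z$ is not in the piece of $y$, so $z$ and $y$ are on opposite sides with probability $1/2$. With further probability at least $1/2$, the node $x$ is on the side of $z$.

The expected number of free sets adjacent to both sides is therefore at least $n^{-\gamma}|E_j|/96$. □

The next proof uses contraction along minimum separators, in the manner of [13].

**Lemma 4.2.** *Let $T$ be a node set of a graph $G$, and let $\mathcal Q$ be a family of cliques of order $b$ with union $Y$. Suppose that*

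(a) *there are $|T|$ disjoint paths from $T$ to $Y$;*

(b) *for each $Q\in\mathcal Q$ there are $b$ disjoint paths from $Q$ to $T$.*

*Then $G$ has a minor on the node set $T$, with each node in its own branch set, in which every node lies in a clique of order greater than $b/2$.*

**Proof.** Take a counterexample with fewest nodes and, subject to this, with $\mathcal Q$ minimal.

Suppose that a set $C\ne Q$ of $b$ nodes meets all paths from some $Q\in\mathcal Q$ to $T$. Let $U$ be the component of $G\setminus C$ containing $Q\setminus C$. Contract the initial segments, from $Q$ to $C$, of the paths in (b), and delete the rest of $U$. Now $C$ is a clique. Replace the members of $\mathcal Q$ that met $U$ by $C$. Condition (a) survives by stopping paths at $C$, and (b) survives by shortcutting paths through $C$. This gives a smaller counterexample. So $Q$ is its own only separator of size $b$ from $T$.

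Similarly, $T$ is its own only separator of size $|T|$ from $Y$. Given another one, $C$, we could contract the initial segments of the paths in (a) onto $C$. We would then delete what remains of the components of $G\setminus C$ that meet $T$, and replace $T$ by $C$.

By Menger's theorem, contracting an edge can destroy (a) or (b) only if both its ends lie in one of these minimum separators. Hence every edge with an end outside $T$ lies in a member of $\mathcal Q$. The paths in (a) now show that $T\subseteq Y$. The paths in (b) show that each node of $Q\setminus T$ has a neighbor outside $Q$, and so lies in a second member.

If $|Q\setminus T|\ge|Q\cap T|$, match $Q\cap T$ into $Q\setminus T$. Together with trivial paths at the other nodes of $T$, this gives (a) for $\mathcal Q\setminus\{Q\}$, contrary to minimality. So every member has more than $b/2$ nodes in $T$, and $G[T]$ is the required minor. □

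**Lemma 4.3.** *Let $G$ be $b$-connected. Suppose that it has $N$ disjoint connected sets, each containing a node of $T$ and a model of a $K$-connected graph. Then $\tau(G,T)\gtrsim n^{-\gamma}N$.*

**Proof.** Since $\tau(G,T)\ge1$ for nonempty $T$, we may assume $N\ge4b$.

(i) *Passing to cliques.* Apply Lemma 2.2, with $b$ in place of $a$, to the disjoint union of the $N$ graphs, with one haven pointing to each. At least half of them have at most $8b$ nodes that are not shrunk. Removing those nodes from them leaves disjoint $(K-8b)$-connected subgraphs $H_i$ of a minor $G'$, with $b$-inseparable union.

Inside the image of the $i$th connected set, take a path from a node $t_i$ representing a node of $T$ to $H_i$, meeting $H_i$ only at its end.

Apply Lemma 2.3 with parameter $b$, and let $I$ index the subgraphs with at most $8b$ ports. Thus $|I|\ge N/4$. Add the end of the $i$th path to $P_i$. This preserves inseparability in $G'_I$.

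It suffices to find the rooted $K_{2,t}$ in $G'_I$. Indeed, such a model needs only a spanning tree in each branch set and two edges leaving each $R_j$. It therefore needs at most $3|P_i|\le27b$ edges of the clique $P_i$. By (1.4), these can be replaced by paths through $H_i\setminus P_i$.

(ii) *Putting the roots into cliques.* Let $T'=\{t_i:i\in I\}$. Choose $Q_i\subseteq P_i$ of order $b$ containing the end of the $i$th path, and let $D_i$ be the union of $Q_i$ and that path. The sets $D_i$ are disjoint, so any set of fewer than $b$ nodes misses one of them. By inseparability and Menger's theorem, Lemma 4.2 applies in $G'_I$.

We obtain a minor $F$ on $T'$ in which every node $t$ lies in a clique $C_t$ of order greater than $50a$. Let $\beta_t$ be the haven of $F$ pointing to $C_t$, now with parameter $a$. These havens induce a coherent family in $G'_I$. For after fewer than $a$ nodes are deleted, the component selected by $\beta_t$ contains more than $49a$ nodes of $T'$. It therefore contains an entire set $D_i$, and hence all remaining nodes of the cliques $Q_i$.

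(iii) *Shrinking the roots.* For an equivalence class $\kappa$, put $T_\kappa=\{t:\beta_t\in\kappa\}$ and $Z_\kappa=\bigcup_{t\in T_\kappa}C_t$. For any $s\ge1$ classes and any $W\subseteq T'$,

$$\sum_\kappa|Z_\kappa\cap W|\le\Big|W\cap\bigcup_\kappa Z_\kappa\Big|+a(s-1). \tag{4.4}$$

To see this for $s\ge2$, take a set $C$ of at most $a$ nodes on which two classes differ. Divide the classes into those pointing to one chosen component and the rest, with both groups nonempty. The two corresponding unions intersect only in $C$, and induction gives (4.4).

Taking $W=T'$ shows that there are at most $|T'|/(49a)$ classes. So the classes with $|T_\kappa|\ge20a$ account for at least half of $T'$. Hence, for some $w\ge20a$, there are $s$ classes with $w\le|T_\kappa|<2w$ and $sw\gtrsim N$.

Apply Lemma 2.2 to the model of $F$, using only the havens of these classes. At most $4as$ anchored nodes are not shrunk. By (4.4), at least $s/2$ classes have at most $10a$ such nodes in $Z_\kappa$.

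In each of these classes at least $w/2$ nodes $t\in T_\kappa$ are shrunk. The shrunk nodes of each corresponding $C_t$ form a clique of order at least $a$, and the union of these cliques is $a$-inseparable. Apply Theorem 3.1 to them, with $y=t$. The expected number of these nodes $t$ that lie outside $A\cup B$ and are adjacent to both sets is at least $n^{-\gamma}sw/16$. □

The following lemma is a variant of the small minor theorems of [15].

**Lemma 4.5.** *A nonempty graph with at most $n$ nodes, and at least $4K$ times as many edges as nodes, has a model of a $K$-connected graph on $O_K(\log^4n)$ nodes.*

**Proof.** Put $\varphi(m)=2K(2-1/\log m)$. Choose a subgraph $H$ of least order $m\ge2$ that has at least $\varphi(m)m$ edges. If $m$ is bounded in terms of $K$, use (1.2). Otherwise apply (1.5) with $h=K+1$ and $\ell=\lceil\log^3m\rceil$.

Suppose we obtain a separator, of size $\sigma=O_K(m/\log^3m)$. Then $H$ is the union of two subgraphs, each of order at most $3m/4$, with total order $m+\sigma$. So it has at most $\varphi(3m/4)(m+\sigma)$ edges. This is less than $\varphi(m)m$, since $\varphi(m)-\varphi(3m/4)=\Omega(K/\log^2m)$.

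Hence we obtain a model of $K_{K+1}$ with branch sets of radius $O(\log^4m)$. In each branch set, retain only $K$ shortest paths from its center that preserve the adjacencies. □

**Theorem 4.6.** *There are absolute constants $c>0$ and $k_0$ with the following property. For each $k\ge k_0$ there is $M_k$ such that every $k$-connected graph $G$ of order $n$ and every $T\subseteq V$ satisfy*

$$\tau(G,T)\ge n^{-2^{-ck}}\,|T|/M_k .$$

**Proof.** Choose $a$ largest with $32K\le k$. For suitable $c$ and $k_0$ we have $2\gamma\le2^{-ck}$. It is therefore enough to prove

$$\tau(G,T)\gtrsim n^{-\gamma}|T|. \tag{4.7}$$

Take a maximal family of disjoint models of $K$-connected graphs, each within the size bound of Lemma 4.5. Let $W$ be their union.

Suppose there are at least $|T|/(4a^3)$ disjoint paths from $T$ to $W$. We may assume that they meet $W$ only at their ends. They reach $N\gtrsim|T|$ distinct models. Keep one path for each of these models and apply Lemma 4.3.

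Otherwise some set $Y$ with $|Y|<|T|/(4a^3)$ meets all paths from $T$ to $W$. Let $U$ be the union of the components of $G\setminus Y$ that meet $T$. It avoids $W$. By Lemma 4.5, every subgraph of $G[U]$ has at most $4K$ times as many edges as nodes.

Let $D$ be the set of nodes of $U$ with at least $k/2$ neighbors in $Y$. Suppose that $C\subseteq U$ meets all paths from $T\setminus Y$ to $D$ in $G[U]$. Let $S$ be the set of nodes reachable from $T$ in $G[U]\setminus C$. Each node of $S$ has more than $k/2$ neighbors in $S\cup C$, so

$$8K|S|\le k|S|/4\le4K(|S|+|C|).$$

Thus $|T\setminus Y|\le|S|+|C|\le2|C|$. By Menger's theorem, $G[U]$ has at least $|T|/4$ disjoint paths from $T$ to $D$. Lemma 4.1 applies to these paths. □

Taking $T=V$ gives the following.

**Corollary 4.8.** *For $k\ge k_0$, every $k$-connected graph of order $n$ has a $K_{2,t}$ minor with $t\ge n^{1-2^{-ck}}/M_k$.* □

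## 5. The diameter of $P_C(G)$

We first replace the rooted branch sets by single nodes.

**Lemma 5.1.** *If $G$ is 2-connected and $T\ne\emptyset$, there are disjoint connected sets $A,B$ and at least $\tau(G,T)/4$ nodes of $T\setminus(A\cup B)$ adjacent to both.*

**Proof.** Take $A,B,R_1,\dots,R_t$ with $t=\tau(G,T)$. In $R_i$, choose a path from a neighbor of $A$ to a neighbor of $B$. Also choose a path $L_i$ in $R_i$ from a node $r_i\in T$ that meets the first path only at its end $s_i$. Add the portions of the first path on either side of $s_i$ to $A$ and $B$, respectively. Now $s_i$ is adjacent to both sets.

Let $\mathcal D$ be the set of components of $G\setminus(A\cup B\cup\bigcup L_j)$. Let $L_i^+$ consist of $L_i$ and the members of $\mathcal D$ all of whose neighbors lie in $L_i$. These sets are disjoint.

If $r_i\ne s_i$, then 2-connectivity gives two paths from $r_i$ to $\{s_i\}\cup(V\setminus L_i^+)$ that share only $r_i$ and meet this target set only at their ends. By augmenting from $L_i$, we can make one of them end at $s_i$. Let $w_i$ be the end of the other.

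Add each $L_j$ to $A$ independently with probability $1/2$. Then add every member of $\mathcal D$ that is adjacent to $A$ or $B$ to such a side. With probability at least $1/4$, the set $L_i^+$ is untouched and, if $r_i\ne s_i$, the node $w_i$ has a side.

For each such $i$ with $r_i\ne s_i$, add the interior of the path to $w_i$ to the side of $w_i$. Add the other path, except for $r_i$, to the opposite side. Then $r_i$ is adjacent to both sides. □

**Theorem 5.2.** *For $k\ge k_0$, the cut polytope of every $k$-connected graph of order $n$ has diameter $O_k(n^{2^{-ck}})$.*

**Proof.** Identify subsets of $V$ with vectors over $GF(2)$. Fix a rooted spanning tree, and order the nodes so that descendants precede their ancestors. We enlarge a subspace $\mathcal W$, initially $\{\emptyset,V\}$, while bounding the number of bonds needed to express $\delta(U)$ for $U\in\mathcal W$.

Let $T$ be the set of nodes $v$ such that $\{v\}$ is not spanned by $\mathcal W$ and the earlier singletons. Then $|T|$ is the codimension of $\mathcal W$. By (4.7) and Lemma 5.1, there are sets $A,B$ and a set $T'\subseteq T$ of nodes adjacent to both, with $|T'|\ge\theta|T|$. Here $\theta\gtrsim n^{-\gamma}$ is independent of $T$.

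Use a shortest path from the root to $A\cup B\cup T'$ to put the root into $A$ or $B$. This removes at most one node from $T'$. Assign every other node to its nearest ancestor in $A\cup B\cup T'$. We obtain a partition of $V$ into connected sets $A'$, $B'$ and $D_t$, $t\in T'$, where $D_t$ consists of $t$ and some of its descendants.

For every $S\subseteq T'$, the cut $\delta(A'\cup\bigcup_{t\in S}D_t)$ is a bond. So every vector in the span of the $D_t$ defines a cut that is a sum of two bonds. The $D_t$ are independent modulo $\mathcal W$, since the last $t$ in a dependence would contradict the definition of $T$.

While $|T|\ge2/\theta$, we can therefore multiply the codimension by at most $1-\theta/2$ at the cost of two bonds. After that, each further bond can reduce it by one, since the bonds span all cuts. In total $O(\theta^{-1}\log n)=O_k(n^{2\gamma})$ bonds suffice. □

The next theorem shows that only the value of $c$ can be improved.

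**Theorem 5.3.** *For every $k\ge2$ there are $k$-connected graphs $G$ of arbitrarily large order $n$ with $d(G)\ge(n/3)^{8^{-k}}$.*

**Proof.** Put $m=\binom{2k}{k}$. A *branch of height $0$* on a $k$-clique $S$ is one new node, a *leaf*, adjacent to all of $S$. For a branch of height $h$, extend $S$ to a $2k$-clique with $k$ new nodes, and put a branch of height $h-1$ on each of its $m$ subsets of order $k$.

Let $G$ be a $k$-clique with one branch of height $h\ge1$. It is $k$-connected, has $m^h$ leaves, and has order $n\le3m^h$.

We claim that the edges of a bond touch at most $(m-1)^j$ leaves of any branch of height $j$. For $j\ge1$, some $k$ nodes of its $2k$-clique lie on the same side of the bond. The other side is connected, so it either avoids the new nodes of the sub-branch on these $k$ nodes or lies entirely among them. In the first case no leaf of that sub-branch is touched. In the second case no leaf of any other sub-branch is touched. The claim follows by induction.

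The cut around the set of all leaves touches every leaf. Hence

$$d(G)\ge\Big(\frac m{m-1}\Big)^h\ge(m^h)^{1/(m\ln m)}\ge(n/3)^{8^{-k}}. \qquad\square$$

**Remark 5.4.** The antiprism with two faces of even length $n/2$ is planar and 4-connected. A bond contains at most two edges of such a face, while some cut contains them all. So $d(G)\ge n/4$. We have not determined the least connectivity that forces a sublinear diameter; the value of $k_0$ given by our proof is very large.

## 6. Signed graphs

Give each edge of $G$ a sign. A *balancing set* is a set of edges whose signs can be reversed to make the negative edges a cut. As observed in [2], the convex hull $P_{BS}(G)$ of the incidence vectors of balancing sets is obtained from $P_C(G)$ by replacing $x(e)$ with $1-x(e)$ on the negative edges. The two polytopes therefore have the same diameter.

**Remark 6.1.** For $k\ge k_0$ and every $k$-connected signed graph of order $n$, the polytope $P_{BS}(G)$ has diameter $O_k(n^{2^{-ck}})$. For the graphs of Theorem 5.3 its diameter is at least $(n/3)^{8^{-k}}$, whatever the signs.

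## References

[1] M. Aprile, S. Fiorini, G. Joret, S. Kober, M.T. Seweryn, S. Weltge and Y. Yuditsky, "Integer programs with nearly totally unimodular matrices: the cographic case," *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms* (2025).

[2] F. Barahona and A.R. Mahjoub, "On the cut polytope," *Mathematical Programming* 36 (1986) 157-173.

[3] T. Böhme, K. Kawarabayashi, J. Maharry and B. Mohar, "Linear connectivity forces large complete bipartite minors," *Journal of Combinatorial Theory B* 99 (2009) 557-582.

[4] K. Censor-Hillel, M. Ghaffari, G. Giakkoupis, B. Haeupler and F. Kuhn, "Tight bounds on vertex connectivity under sampling," *ACM Transactions on Algorithms* 13 (2017).

[5] C. Chekuri and N. Korula, "A graph reduction step preserving element-connectivity and applications," arXiv:0902.2795.

[6] J. Cheriyan and M.R. Salavatipour, "Packing element-disjoint Steiner trees," *ACM Transactions on Algorithms* 3 (2007).

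[7] H.R. Hind and O. Oellermann, "Menger-type results for three or more vertices," *Congressus Numerantium* 113 (1996) 179-204.

[8] W. Mader, "Existenz $n$-fach zusammenhängender Teilgraphen in Graphen genügend grosser Kantendichte," *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg* 37 (1972) 86-97.

[9] H. Nagamochi and T. Ibaraki, "A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph," *Algorithmica* 7 (1992) 583-596.

[10] J. Neto, "On the diameter of cut polytopes," *Discrete Mathematics* 339 (2016) 1605-1612.

[11] A.V. Nikolaev, "On 1-skeleton of the cut polytopes," arXiv:2402.13591.

[12] S. Plotkin, S. Rao and W.D. Smith, "Shallow excluded minors and improved graph decompositions," *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms* (1994) 462-470.

[13] N. Robertson and P.D. Seymour, "Graph minors XIII. The disjoint paths problem," *Journal of Combinatorial Theory B* 63 (1995) 65-110.

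[14] P.D. Seymour and R. Thomas, "Graph searching and a min-max theorem for tree-width," *Journal of Combinatorial Theory B* 58 (1993) 22-33.

[15] A. Shapira and B. Sudakov, "Small complete minors above the extremal edge density," *Combinatorica* 35 (2015) 75-94.

[16] R. Thomas and P. Wollan, "An improved linear edge bound for graph linkages," *European Journal of Combinatorics* 26 (2005) 309-324.
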